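\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\Reals{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\dif{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sequential Codes, Majorizing Measures, and Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The majorizing measure theorem can be stated in terms of variable-length codes for the index set of a Gaussian process. The known codes are built from the whole index set and match the best majorizing measure only up to a constant factor. We construct a prefix code that grows as the index points arrive and never revises a codeword. For points of diameter at most one, its cost on every initial segment is at most $M+\sqrt{\frac12\log(1+M)}+O(1)$, where $M$ is the value of the best majorizing measure for that segment. This is optimal up to the additive constant. To leading order, the cost is at most $1.70$ times the expected supremum of the process, and no family of codes can lower this factor to $1.06$.
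\end{abstract}

\section{Introduction}

Let $(X_t)_{t\in T}$ be a centered Gaussian process with a finite index set, and let $G(T):=\E[\max_{t\in T}X_t]$. Identifying $t$ with $X_t$, we regard $T$ as a subset of a separable Hilbert space $H$ whose distance $d$ is the canonical metric, and we assume ${\rm diam}(T)\le1$. For a Borel measure $\nu$ on $H$ of mass at most one, the \textit{Fernique--Talagrand functional} and its optimal value are
\begin{align*}
I_\nu(t)&:=\int_0^1\sqrt{\log\frac1{\nu(B(t,\eps))}}\dif\eps,\\
M(T)&:=\inf_\nu\max_{t\in T}I_\nu(t).
\end{align*}
Balls are closed and $\log$ is binary. Restricting $\nu$ to $T$ increases $M(T)$ by a factor of at most two, since all mass can be moved to nearest points of $T$. We write $L$ for absolute constants that may change from line to line, and $a\lesssim b$ for $a\le Lb$. The majorizing measure theorem of Fernique \cite{Fernique} and Talagrand \cite{Talagrand} says that $G(T)\lesssim M(T)\lesssim G(T)$.

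Following Maurer \cite{Maurer}, Chu and Raginsky \cite{CR} recast this as a statement about compression. Their main converse \cite[Thm.~6]{CR} provides, for each sufficiently large $r$, codes at resolutions $r^{-k}$ whose lengths $\ell_k(t)$ obey
\begin{align}\label{eq:CR}
\sigma(t):=\sum_{k\ge1}r^{-k+1}\sqrt{\ell_k(t)}\lesssim r\,G(T),\qquad t\in T,
\end{align}
when ${\rm diam}(T)=1$. The information-theoretic approach has since developed considerably. Liu \cite{Liu} characterized $G(T)$ by a rate--distortion integral. Zadik \cite{Zadik} gave a short proof of Talagrand's lower bound through Bayesian estimation, which Pathak and Zhivotovskiy \cite{PZ} extended to other processes. Codes for soft maxima appear in \cite{CR2}, and pointwise bounds are developed and surveyed in \cite{Xu}. Borst et al.\ \cite{Borst} had earlier shown how to compute chaining trees efficiently. The comparisons with $M(T)$ in this literature lose constant factors, which are usually left unspecified (see \cite[Cor.~1]{Liu} for an estimate), and the constructions need all of $T$ at the outset. By contrast, lossless codes match measures to within one bit, and codewords of requested lengths can be issued one at a time \cite{Chaitin}. At a single distortion level, random codes also match measures to first order \cite{KZ}.

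In this paper, we obtain that degree of precision for the multiscale problem. Let points $t_1,t_2,\dots$ arrive one by one, and put $T_n:=\{t_1,\dots,t_n\}$ and $M_n:=M(T_n)$. The cost $J_{\cC}(t)$ of a prefix code $\cC$ is defined like $I_\nu(t)$, with actual codelengths in place of logarithms of ball masses. We build codes $\cC_1\subseteq\cC_2\subseteq\cdots$, with no knowledge of future points, such that for every $n$
\begin{align}
M_n&\le\max_{t\in T_n}J_{\cC_n}(t)\le M_n+\sqrt{\tfrac12\log(1+M_n)}+L\label{eq:main1}
\end{align}
(Theorem~\ref{thm:universal}). The second-order term, including the coefficient $\frac12$, cannot be improved (Theorem~\ref{thm:converse}). It disappears if $T$ is known, or if each point comes with an attainable target cost (Theorem~\ref{thm:targets}). We also prove, without using Talagrand's theorem, that
\begin{align}\label{eq:main2}
M(T)\le\sqrt{2/\ln2}\;G(T)+L\sqrt{\log(2+G(T))}
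\end{align}
(Theorem~\ref{thm:gauss}). Together, these results give a sequential majorizing measure theorem via codes with leading constant below $1.70$, from which \eqref{eq:CR} follows for all $r\ge2$ (Theorem~\ref{thm:final}).

We do not determine the best constant in \eqref{eq:main2}; we show that it exceeds $1.06$. In \eqref{eq:main1}, reproduction points lie in the convex hull of $T_n$, and a fine description need not extend a coarse one. Our conversion to the nested codes of \cite{CR} costs an explicit factor. We make no claims about running time.

\section{Preliminaries}

\subsection{Sequential codes on Hilbert space}

A \textit{code} $\cC$ is a countable prefix-free set of binary words, each labeled by a point of $H$. Let $\ell_\cC(t,\eps)$ be the length of a shortest word with label in $B(t,\eps)$, or $\infty$ if there is none, and set
\begin{align*}
J_\cC(t):=\int_0^1\sqrt{\ell_\cC(t,\eps)}\dif\eps.
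\end{align*}
The \textit{Kraft measure} $\mu$ of $\cC$ puts mass $2^{-|w|}$ at the label of each word $w$. It has total mass at most one, and
\begin{align}\label{eq:kraft}
I_\mu(t)\le J_\cC(t),\qquad t\in H.
\end{align}
This is the left inequality in \eqref{eq:main1}.

Throughout, $t_1,t_2,\dots$ is a finite or infinite sequence of distinct points of diameter at most one. A rule is \textit{sequential} if it is deterministic and its $n$th output depends only on its first $n$ inputs. A \textit{sequential code} is such a rule whose outputs are codes $\cC_1\subseteq\cC_2\subseteq\cdots$, so that no word is withdrawn or relabeled. In constructing one, we translate $t_1$ to the origin. All the points then lie in the closed unit ball $U$.

We write $[k]$ for the Elias prefix code of an integer $k\ge1$ \cite{Elias}. Its length is at most $\log k+2\log(1+\log k)+1$, and hence at most $(\sqrt{\log k}+L)^2$.

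\subsection{Mixtures and duality}

Subadditivity of the square root gives
\begin{align}\label{eq:mix}
I_\mu\le I_\nu+\sqrt{\log(1/p)}\quad\text{if }\mu\ge p\nu,\ 0<p\le1.
\end{align}
The function $p\mapsto\sqrt{\log(2/p)}$ is convex on $(0,1]$ and exceeds $\sqrt{\log(1/p)}$ by at most one. Thus any random $p\in[0,1]$ satisfies
\begin{align}\label{eq:jensen}
\E\sqrt{\log(1/p)}\ge\sqrt{\log(1/\E p)}-1.
\end{align}
The same convexity yields a standard duality (cf.\ \cite{Borst,Liu}).

\begin{proposition}\label{prop:dual}
With $q$ ranging over the positive probability mass functions on a finite set $T$,
\begin{align*}
M(T)\le1+\sup_q\inf_\nu\sum_{t\in T}q(t)I_\nu(t).
\end{align*}
\end{proposition}
\begin{proof}
Let $V$ be the set of $v\in\Reals^T$ with $v\ge I_{\nu/2}$ on $T$ for some $\nu$. This nonempty convex set is disjoint from $\{v:\max_tv(t)<M(T)\}$. Separation gives a probability mass function $q_0$ with $\sum_tq_0(t)v(t)\ge M(T)$ on $V$. For $0<\theta<1$, take a positive $q\ge\theta q_0$. If $I_\nu$ is finite on $T$, then $I_\nu+1\in V$, so $1+\sum_tq(t)I_\nu(t)\ge\theta M(T)$. The last inequality is trivial for other $\nu$. Let $\theta\to1$.
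\end{proof}

\subsection{Covering a stream of points}

Fix $\rho\in[0,1]$ and $\delta\in\{\frac12,\frac13,\dots\}$, and put $m:=4/\delta^2$. To \textit{move $z$ toward $x$} is to replace $z$ by $(1-\delta)z+\delta x$. Call $x\in U$ a \textit{witness} for $(y,z)$ if $\|x-y\|\le\rho$ and $\|x-z\|>\rho+\delta$. Our first tool is a variant of the core-set iteration of B\u{a}doiu and Clarkson \cite{BC}.

\begin{proposition}\label{prop:move}
Fix $y\in H$. Start at $z=0$, and repeatedly move $z$ toward a witness for $(y,z)$. Then at most $m$ moves are possible.
\end{proposition}
\begin{proof}
If a witness exists, then $\|y\|\le2$. After a move toward a witness $x$, the squared distance to $y$ equals
\begin{align*}
(1-\delta)\|z-y\|^2+\delta\|x-y\|^2-\delta(1-\delta)\|x-z\|^2.
\end{align*}
This is at most $(1-\delta)\|z-y\|^2$, because $(1-\delta)(\rho+\delta)^2\ge(1-\delta)(1+\delta)^2\rho^2\ge\rho^2$. After $m$ moves, $\|z-y\|^2\le4e^{-4/\delta}\le\delta^2$, and the triangle inequality rules out any further witness.
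\end{proof}

Next we cover a weighted stream fractionally, so that every ball contains little uncovered weight. We use the multiplicative updates of online set cover \cite{Alon}, with experts indexed by their update times as in \cite{BPS}. Measuring time by weight makes the bounds independent of the length of the stream.

\begin{proposition}\label{prop:frac}
Let $0<a\le\frac12$. There is a sequential rule that reads pairs $(x_j,\tau_j)\in U\times(0,1]$ with $\sum_j\tau_j\le1$, and outputs measures $w_1\le w_2\le\cdots$ of mass at most $12/(a\delta^2)$, with $w_j$ finitely supported in ${\rm conv}\{0,x_1,\dots,x_j\}$, such that for every $y\in H$
\begin{align}\label{eq:frac}
\sum_{\substack{j:\ \|x_j-y\|\le\rho,\\ w_j(B(x_j,\rho+\delta))<1}}\tau_j\ \le\ \frac{12a}{\delta^2}\log\frac1a.
\end{align}
\end{proposition}
\begin{proof}
We may assume $\tau_j\le a$. Indeed, a heavier pair can be split into equal pieces, and if the ball in \eqref{eq:frac} has mass below one after the last piece, then it does so after every piece.

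Put $s_0:=0$, $s_j:=\tau_1+\dots+\tau_j$, and $x(s):=x_j$ for $s\in Q_j:=[s_{j-1},s_j)$. An \textit{expert} is a point $e\in[0,1]^m$. Its centers are $z_0=0,z_1,\dots,z_m$, where $z_k$ is obtained by moving $z_{k-1}$ toward $x(e_k)$. The center $z_k$ is \textit{available} at step $j$ if $e_1,\dots,e_k<s_j$, in which case the first $j$ inputs determine it. Let $E_j$ be the set of experts having a center in $B(x_j,\rho+\delta)$ that is available at step $j$.

Start with $f_0\equiv1$ on $[0,1]^m$. If $\int_{E_j}f_{j-1}<1$, call step $j$ \textit{weak} and set $f_j:=f_{j-1}(1+\1_{E_j}\tau_j/a)$. Otherwise set $f_j:=f_{j-1}$. Then $\int f_j\le1+1/a\le2/a$. With $\boldsymbol\delta_z$ denoting a unit mass at $z$, define
\begin{align*}
w_j:=\int f_j(e)\sum_{k:\,z_k\text{ available at step }j}\boldsymbol\delta_{z_k(e)}\dif e.
\end{align*}
These measures increase, have the required supports, and have mass at most $2(m+1)/a\le3m/a$. Every step counted in \eqref{eq:frac} is weak.

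Fix $y$ and $n$. We select a set of \textit{good} experts one coordinate at a time. Given $e_1,\dots,e_k$, with $k\ge0$, let $A_k$ be the set of $s<s_n$ for which $x(s)$ is a witness for $(y,z_k)$. If $A_k$ has Lebesgue measure at most $a$, stop and leave the other coordinates free. Otherwise restrict $e_{k+1}$ to the leftmost part of $A_k$ of measure $a$. By Prop.~\ref{prop:move}, we stop at some $k=K\le m$. By Fubini's theorem, the good experts have measure at least $a^m$.

Let $e$ be good, and suppose that $j\le n$, $\|x_j-y\|\le\rho$ and $e\notin E_j$. Take the largest $k\le K$ for which $z_k$ is available at step $j$. Then $Q_j\subseteq A_k$. If $k<K$, we also have $e_{k+1}\ge s_j$, so $Q_j\subseteq A_k\cap[0,e_{k+1})$. Hence all such $Q_j$ lie in $K+1$ sets of measure at most $a$ each.

Let $V$ be the total weight of the weak steps $j\le n$ with $\|x_j-y\|\le\rho$. Since $1+x\ge2^x$ on $[0,1]$, every good expert has $f_n(e)\ge2^{V/a-m-1}$. Therefore $a^m2^{V/a-m-1}\le2/a$, which gives $V\le3ma\log(1/a)$.
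\end{proof}

Finally, we round measures to sets. The potential function is modeled on \cite{Alon}, where the sets to be hit form a finite family known in advance. To handle all balls in $H$, we replace that family by one Gaussian random set, borrowing the change of measure used in PAC-Bayesian margin bounds \cite{McAllester}.

\begin{proposition}\label{prop:round}
Let $W\ge2$ and $R\ge0$. There is a sequential rule that reads finitely supported measures $w_1\le w_2\le\cdots$ on $U$ of mass at most $W$, and outputs sets $Y_1\subseteq Y_2\subseteq\cdots$ with $Y_j\subseteq{\rm supp}\,w_j$ and $|Y_j|\lesssim W\delta^{-4}\log(W/\delta)$, such that for all $j$ and all $x\in U$
\begin{align*}
w_j(B(x,R))\ge1\quad\Longrightarrow\quad d(x,Y_j)\le R+\delta.
\end{align*}
\end{proposition}
\begin{proof}
Put $\lambda^2:=L_0\delta^{-4}\ln(W/\delta)$, $\kappa:=8\lambda^2$ and $p:=e^{-\lambda^2\delta^4/72}$. For a large enough absolute constant $L_0$,
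\begin{align}\label{eq:param}
\kappa\ge4,\qquad p(4\kappa W+2)\le\tfrac12,\qquad e^{\lambda^2}>48/\delta^2.
\end{align}
Let $(\Gamma_z)_{z\in H}$ be centered Gaussian with $\E[\Gamma_z\Gamma_{z'}]=\langle z,z'\rangle$, and let $\xi$ be independent and uniform on $[-1,1]$. For the current measure $w$ and set $Y$, define
\begin{align*}
S&:=\{z\in U:\|z\|^2-2\Gamma_z/\lambda\le R^2+\xi\},\\
F&:=\1_{\{S\cap Y=\varnothing\}}\,e^{\kappa w(S)},\qquad\Psi:=1+\E F.
\end{align*}
Note that $\Psi$ is deterministic and involves finitely many $\Gamma_z$.

Start from $w=0$ and $Y=\varnothing$. Add each increment $w_j-w_{j-1}$ to $w$ in finitely many atoms of mass at most $1/\kappa$. Just before an atom of mass $\tau$ is added at $z$, insert $z$ into $Y$ if $\E[F\1_{\{z\in S\}}]\ge\Psi/(8W)$. If $z$ is inserted, $\Psi$ is multiplied by at most $1-1/(8W)$, and the atom has no further effect. If not, $\Psi$ is multiplied by at most $1+2\kappa\tau/(8W)$. At all times, then,
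\begin{align}\label{eq:pot}
1\le\Psi\le2\exp\Big(\frac\kappa4-\frac{|Y|}{8W}\Big),
\end{align}
and in particular $|Y|\le4\kappa W$.

Suppose that $w(B(x,R))\ge1$ while $d(x,Y)>R+\delta$. Condition on a value of $\xi$ with $\xi+\|x\|^2\in[\delta^2/3,2\delta^2/3]$; such values have total probability $\delta^2/6$. Let $\mathbf Q$ have density $\exp(\lambda\Gamma_x-\lambda^2\|x\|^2/2)$. Under $\mathbf Q$, the variable $\Gamma'_z:=\Gamma_z-\lambda\langle z,x\rangle$ is centered Gaussian with variance at most one, and
\begin{align*}
z\in S\iff\|z-x\|^2-2\Gamma_z'/\lambda\le R^2+\xi+\|x\|^2.
\end{align*}
So each point of $U\cap B(x,R)$ falls outside $S$, and each point of $Y$ falls inside $S$, with $\mathbf Q$-probability at most $p$. By Markov's inequality, the union bound and \eqref{eq:param}, the event
$A:=\{w(S)\ge\frac12,\ S\cap Y=\varnothing\}$
has $\mathbf Q(A)\ge1-2p-p|Y|\ge\frac12$. Cauchy--Schwarz gives $\mathbf Q(A)^2\le e^{\lambda^2}\Pr[A\,|\,\xi]$. Averaging over $\xi$,
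\begin{align*}
\Psi\ge e^{\kappa/2}\Pr[A]\ge\delta^2e^{3\lambda^2}/24>2e^{2\lambda^2},
\end{align*}
which contradicts \eqref{eq:pot}.
\end{proof}

\section{The coding theorem and its consequences}

Suppose first that each $t_n$ arrives with a \textit{target} $b_n\in[0,\infty]$. The first $n$ targets are \textit{feasible} if some probability measure $\nu$ on $H$ has $I_\nu(t_i)\le b_i$ for all $i\le n$. By \eqref{eq:kraft}, no code can meet infeasible targets. The next result is a multiscale analogue of the Kraft--Chaitin theorem \cite{Chaitin}. The rule is never told $\nu$.

\begin{theorem}\label{thm:targets}
There is a sequential code with inputs $(t_n,b_n)$, and with the labels of $\cC_n$ in ${\rm conv}(T_n)$, such that
\begin{align*}
J_{\cC_n}(t_n)\le b_n+L
\end{align*}
whenever the first $n$ targets are feasible.
\end{theorem}
\begin{proof}
For integers $u\ge1$, let $\delta_u:=1/(2u^2)$ and $a_u:=c\,2^{-u^2}\delta_u^5$. Since $\log(1/a_u)\lesssim\delta_u^{-1}\log(1/c)$ for $c\le\frac12$, we can fix an absolute constant $c$ so that
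\begin{align}\label{eq:budget}
\sum_{u\ge1}\frac{2^{u^2}}{\delta_u}\cdot\frac{12a_u}{\delta_u^2}\log\frac1{a_u}\le\frac12.
\end{align}
For each $u$ and each $\rho\in\{\delta_u,2\delta_u,\dots,1\}$, run the rule of Prop.~\ref{prop:frac} with parameters $\rho,\delta_u,a_u$. Pass its output to the rule of Prop.~\ref{prop:round} with $R=\rho+\delta_u$ and $W=12/(a_u\delta_u^2)$. This produces a growing set $Y^{u,\rho}$. Put $Y^u:=\{0\}\cup\bigcup_\rho Y^{u,\rho}$, so that $\log|Y^u|\le u^2+L\log(2u)$ at all times. When a point enters $Y^u$, give it the word $[u]$ followed by its rank in order of entry, written with a number of bits that depends only on $u$. These words are prefix-free, and those for $Y^u$ have length at most $(u+L)^2$.

All the rules read the same stream, which we generate as follows. When $t_n$ arrives, submit the pair $(t_n,2^{-n-2})$ and then test whether
\begin{align}\label{eq:test}
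\sum_{u\ge1}d(t_n,Y^u)\le b_n+3.
\end{align}
Repeat until the test succeeds, and let $\cC_n$ be the resulting code. If a submission would take the total weight above one, freeze the code forever instead. Each point thus causes finitely many submissions.

Let $\nu$ certify feasibility of the first $n$ targets. We claim that no freeze occurs up to and including time $n$. Define
\begin{align*}
\rho_u(t):=\min\big\{1,\ \inf\{\eps\ge0:\nu(B(t,\eps))\ge2^{-u^2}\}\big\}.
\end{align*}
The number of $u$ with $\rho_u(t)>\eps$ is at most the integrand of $I_\nu(t)$, so $\sum_u\rho_u(t)\le I_\nu(t)$. Also $\sum_u\delta_u\le1$. Hence, if a test for $t_i$ with $i\le n$ fails, some $u$ has $d(t_i,Y^u)>\rho_u(t_i)+3\delta_u$. As $0\in Y^u$, this forces $\rho_u(t_i)<1$. For a grid value $\rho\in[\rho_u(t_i),\rho_u(t_i)+\delta_u]$ we then have
\begin{align*}
\nu(B(t_i,\rho))\ge2^{-u^2},\qquad d(t_i,Y^{u,\rho})>\rho+2\delta_u.
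\end{align*}
Charge the failed submission to $(u,\rho)$. By the second inequality and Prop.~\ref{prop:round}, it is counted in \eqref{eq:frac} for every $y\in B(t_i,\rho)$. Integrating \eqref{eq:frac} against $\nu(\mathrm dy)$ and using the first inequality, we see that the weight charged to $(u,\rho)$ is at most $2^{u^2}\cdot12a_u\delta_u^{-2}\log(1/a_u)$. By \eqref{eq:budget}, the failed submissions weigh at most $\frac12$ in total. The successful ones and the next pending one belong to distinct points, so they weigh at most $\frac14$. This proves the claim.

Consequently \eqref{eq:test} holds for $\cC_n$. The least $u$ with $d(t_n,Y^u)\le\eps$ is at most $1+|\{u:d(t_n,Y^u)>\eps\}|$, so
\begin{align*}
\sqrt{\ell_{\cC_n}(t_n,\eps)}\le L+|\{u:d(t_n,Y^u)>\eps\}|.
\end{align*}
Integrate over $\eps\in(0,1)$ and apply \eqref{eq:test}.
\end{proof}

Taking $b_n=I_\nu(t_n)$ and $\cC=\bigcup_n\cC_n$ reverses \eqref{eq:kraft} pointwise.

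\begin{corollary}\label{cor:pointwise}
For every countable $T\subset H$ of diameter at most one and every probability measure $\nu$, there is a code with $J_\cC(t)\le I_\nu(t)+L$ for all $t\in T$. In particular, for finite $T$,
\begin{align*}
M(T)\le\inf_\cC\max_{t\in T}J_\cC(t)\le M(T)+L.
\end{align*}
\end{corollary}

\subsection{Coding without targets}

When no targets are supplied, the value of $M_n$ must itself be encoded. This is only needed at distortions below $2^{-1/2}$, because by Jung's theorem a finite subset of $H$ of diameter at most one lies in a ball of that radius.

\begin{theorem}\label{thm:universal}
There is a sequential code with inputs $t_n$, and with the labels of $\cC_n$ in ${\rm conv}(T_n)$, such that for all $n$
\begin{align*}
\max_{t\in T_n}J_{\cC_n}(t)\le M_n+\sqrt{\tfrac12\log(1+M_n)}+L.
\end{align*}
\end{theorem}
\begin{proof}
Since $\cC_n$ and $M_n$ both increase with $n$, it suffices to treat $t=t_n$. The code has two branches.

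For each integer $b\ge1$, run the rule of Theorem~\ref{thm:targets} with all targets equal to $b$, and prefix its words with $0[b]$. The choice $b=\lfloor M_n\rfloor+1$ is feasible at time $n$, so
\begin{align*}
\int_0^{2^{-1/2}}\!\!\sqrt{\ell_{\cC_n}(t_n,\eps)}\dif\eps\le b+2^{-1/2}\sqrt{\log b}+L.
\end{align*}

For each integer $k\ge2$, put $\rho=2^{-1/2}$ and $\delta=1/k$, and keep a point $z$, initially $0$. When $t_n$ arrives, move $z$ toward $t_n$ for as long as $\|t_n-z\|>\rho+\delta$. Give the $j$th position of $z$ the word $1[k][j]$. Prop.~\ref{prop:move}, applied to the center $y$ of a ball of radius $\rho$ containing $T_n$, shows that $j\le4k^2+1$. Choosing $k=\lceil1/s\rceil$ gives $\ell_{\cC_n}(t_n,\rho+s)\lesssim\log(1/s)$ for $0<s\le1-\rho$. The remaining part of the integral is therefore at most $L$.
\end{proof}

\subsection{Optimality}

Theorem~\ref{thm:universal} cannot be improved, even if the sequence is known in advance and measures are allowed in place of codes. To apply the next result to a sequential code, take $\mu$ to be the Kraft measure of $\bigcup_n\cC_n$.

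\begin{theorem}\label{thm:converse}
In an infinite-dimensional $H$, there is a sequence of diameter one with $M_n\to\infty$ such that every measure $\mu$ of mass at most one satisfies, for infinitely many $n$,
\begin{align*}
\max_{t\in T_n}I_\mu(t)\ge M_n+\sqrt{\tfrac12\log(1+M_n)}-L.
\end{align*}
\end{theorem}
\begin{proof}
Take mutually orthogonal infinite-dimensional subspaces $H_j$, $j\ge1$, and vectors $c_j\in H_j$ of norm $2^{-1/2}$. Put $r_j:=1/(2j)$. The set $H_j\cap B(c_j,r_j)$ contains an infinite sequence of equidistant points of norm $2^{-1/2}$. Along its initial segments, $M$ starts at zero and tends to infinity, since small balls around these points are disjoint. By \eqref{eq:mix}, adding one point increases $M$ by at most one. Hence some initial segment $S_j$ has $j\le M(S_j)\le j+1$.

List $S_1,S_2,\dots$ in turn. Points of different blocks are at distance one. If $T_n=S_1\cup\dots\cup S_j$, mix nearly optimal measures for the $S_i$ with weights $2^{-(j-i+1)}$. Then \eqref{eq:mix} gives
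\begin{align}\label{eq:blocks}
j\le M_n\le\max_{i\le j}\big(i+1+\sqrt{j-i+1}\big)\le j+2.
\end{align}

Now fix $\mu$. Testing $M(S_j)$ with $(\mu+\boldsymbol\delta_{c_j})/2$ shows that, for some $t\in S_j$, the part of $I_\mu(t)$ over $\eps<r_j$ is at least $j-1$. For larger $\eps$, use $B(t,\eps)\subseteq B(c_j,\eps+r_j)$. For $j>N\ge2$ we obtain
\begin{align}\label{eq:split}
\max_{t\in S_j}I_\mu(t)\ge j-1+\int_{1/N}^{2^{-1/2}}\!\!\sqrt{\log\frac1{\mu(B(c_j,\eps))}}\dif\eps.
\end{align}
The mean squared distance from any point to $k$ of the $c_j$ is at least $\frac12(1-1/k)$. So for $\eps<2^{-1/2}$, no point lies in more than $(1-2\eps^2)^{-1}$ of the balls $B(c_j,\eps)$. By \eqref{eq:jensen}, the average of the integrand in \eqref{eq:split} over $N<j\le2N$ is at least
\begin{align*}
\sqrt{\log N}-\sqrt{\log\frac1{1-2\eps^2}}-1.
\end{align*}
The second term is integrable. Thus, for some $j\in(N,2N]$, the integral in \eqref{eq:split} is at least $\sqrt{\frac12\log N}-L$. Combine this with \eqref{eq:blocks}, and let $N$ grow.
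\end{proof}

The leading constant one also relies on the Hilbertian geometry of Gaussian processes. In $\ell_\infty$, Theorem~\ref{thm:targets} fails by a factor approaching two. To see this, let $N=2^k$, and let $t_i$, $i\le N$, be a sign vector on the $i$th of $N$ disjoint blocks of $k$ coordinates, and zero elsewhere. The point $y=\frac12\sum_it_i$ is within $\frac12$ of every $t_i$. Giving mass $\frac12$ to $y$ and $1/(2N)$ to each $t_i$ shows that the common target $\frac12\sqrt{k+1}+\frac12$ is feasible. On the other hand, the open unit balls around the $N$ possible values of $t_i$ are disjoint. We can therefore choose $t_i$ so that its ball has Kraft mass at most $1/N$ before it arrives. At some step $i$ the code adds total mass at most $1/N$, and then $J_{\cC_i}(t_i)\ge\sqrt{k-1}$.

\section{An explicit lower bound for Gaussian processes}

By Theorem~\ref{thm:universal}, any leading constant in a comparison of $M(T)$ with $G(T)$ passes to codes unchanged. We now supply such a constant. Work in the span of a finite set $T$, with $X_t=\langle t,g\rangle$ for a standard Gaussian vector $g$. Let $Z$ be independent of $g$, with a positive probability mass function $q$ on $T$. For $s\ge0$, define
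\begin{align*}
m_s(y)&:=\E[Z\,|\,sZ+g=y],\\
e_t(s)&:=\E\|m_s(st+g)-t\|^2\le1,
\end{align*}
and $A_t:=\int_0^\infty e_t(s)\dif s$. Our starting point is the following inequality of Zadik \cite{Zadik}, whose short proof we include.

\begin{proposition}\label{prop:zadik}
$\sum_tq(t)A_t\le2G(T)$.
\end{proposition}
\begin{proof}
The function $s\mapsto\max_{z\in T}\{\langle z-t,g\rangle-s\|z-t\|^2/2\}$ is piecewise linear and decreases from $\max_z\langle z-t,g\rangle$ to zero. Its slope is $-\|\hat z_s-t\|^2/2$, where the maximizer $\hat z_s$ is the maximum likelihood estimator based on $st+g$. Hence $\int_0^\infty\E\|\hat z_s-t\|^2\dif s=2G(T)$ for every $t$. Average over $q$, and recall that the posterior mean minimizes the Bayes risk.
\end{proof}

In \cite{Zadik,PZ}, the passage from Bayes risk to $M(T)$ goes through the rate--distortion integral of \cite{Liu}, at the price of constant factors. We instead use the law of the posterior mean directly, and estimate its Fernique--Talagrand functional at each point.

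\begin{theorem}\label{thm:gauss}
Inequality \eqref{eq:main2} holds for every finite $T\subset H$ of diameter at most one.
\end{theorem}
\begin{proof}
We may assume $|T|\ge2$. Fix $q$, let $\nu_s$ be the law of $m_s(sZ+g)$, and put $\nu:=\int_0^\infty\nu_s(1+s)^{-2}\dif s$. Let $\eta:=1/(2+G(T))$, and fix $t\in T$. The log-likelihood ratio of $st+g$ against $sZ+g$, evaluated at $st+g$, is
\begin{align*}
\Lambda_s(g):=-\ln\sum_{z\in T}q(z)e^{s\langle z-t,g\rangle-s^2\|z-t\|^2/2}.
\end{align*}
It is concave in $g$, with gradient $s(t-m_s(st+g))$. The relative entropy $D(s):=\E\Lambda_s$ vanishes at $0$ and is positive for $s>0$. Differentiation and Gaussian integration by parts show that $D'(s)/s$ is the expected posterior second moment about $t$ minus the expected posterior variance. This is the mismatched estimation identity \cite{Verdu}
\begin{align}\label{eq:immse}
D'(s)=s\,e_t(s).
\end{align}

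For $\eps\in(0,1)$, let $s_\eps$ be the least number for which $E_\eps:=\{s\in[0,s_\eps]:e_t(s)\le\eps^2\}$ has Lebesgue measure $\eta$. Then $\eta\le s_\eps\le\eta+A_t/\eps^2$. If $\eta\le s\le s_\eps$, we have $e_t>\eps^2$ on a subset of $[0,s]$ of measure at least $s-\eta$. By \eqref{eq:immse},
\begin{align}\label{eq:D}
\eps(s-\eta)\le\sqrt{2D(s)},\qquad\eta\le s\le s_\eps.
\end{align}

Let $s\in E_\eps$ and $v:=\sqrt{2D(s_\eps)}+1$. By \eqref{eq:D}, $\E\|\nabla\Lambda_s\|^2\le(\eps s_\eps)^2\le v^2$, so ${\rm Var}\,\Lambda_s\le v^2$ by the Gaussian Poincar\'e inequality. By the inequalities of Chebyshev and Markov, the set
\begin{align*}
\{\Lambda_s\le D(s_\eps)+2v,\ \|\nabla\Lambda_s\|\le2v\}
\end{align*}
has Gaussian measure at least $\frac12$. Put $h:=\sqrt{2\ln(4/\eta)}$. By Gaussian isoperimetry (see \cite{Ledoux} for these standard tools), $g$ is within distance $h$ of this set with probability at least $1-e^{-h^2/2}=1-\eta/4$. On that event, concavity gives $\Lambda_s(g)\le D(s_\eps)+2v(1+h)$. Moreover, the event $\|m_s(st+g)-t\|\le(1+\eta)\eps$ has probability at least $\eta/2$, by Markov's inequality. Integrating $e^{-\Lambda_s}$ over the intersection of the two events yields
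\begin{align*}
\nu_s(B(t,(1+\eta)\eps))\ge\frac\eta4\,e^{-D(s_\eps)-2v(1+h)}.
\end{align*}
The set $E_\eps$ has weight at least $\eta(1+s_\eps)^{-2}$ in the mixture $\nu$. Completing the square, we obtain
\begin{align}
&\sqrt{\ln\frac1{\nu(B(t,(1+\eta)\eps))}}\nonumber\\
&\qquad\le\sqrt{D(s_\eps)}+L\sqrt{\ln\frac{2+A_t}{\eta\eps}}.\label{eq:ball}
\end{align}

For $s\ge1$, \eqref{eq:D} shows that $\{\eps:s_\eps\ge s\}$ has measure at most $\sqrt{2D(s)}/(s-\eta)$. Using $D(1)\le1$, \eqref{eq:immse} and Fubini's theorem,
\begin{align*}
\int_0^1\!\sqrt{D(s_\eps)}\dif\eps&\le1+\int_1^\infty\frac{\sqrt{2D(s)}}{s-\eta}\cdot\frac{s\,e_t(s)}{2\sqrt{D(s)}}\dif s\\
&\le1+\frac{A_t}{\sqrt2\,(1-\eta)}.
\end{align*}
Integrating \eqref{eq:ball} and rescaling the radius now gives
\begin{align*}
\sqrt{\ln2}\;I_\nu(t)\le(1+4\eta)\frac{A_t}{\sqrt2}+L\sqrt{\ln\frac{2+A_t}\eta}.
\end{align*}
The right side is concave and increasing in $A_t$. By Prop.~\ref{prop:zadik}, its average over $q$ is at most $\sqrt2\,G(T)+L\sqrt{\ln(2+G(T))}$. Since $q$ was arbitrary, Prop.~\ref{prop:dual} finishes the proof.
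\end{proof}

The constant $\sqrt{2/\ln2}<1.70$ is within a factor of $1.6$ of the best possible. Indeed, let $T$ be a finite $\theta$-net of the ball of radius $\frac12$ in $\Reals^N$, so that $G(T)\le\sqrt N/2$. If $t$ is the net point nearest to a uniform point of the ball, a volume comparison gives $\E\,\nu(B(t,\eps))\le(2\eps+2\theta)^N$ for every $\nu$. By \eqref{eq:jensen},
\begin{align*}
M(T)\ge\int_\theta^{1/2}\!\sqrt{N\log\frac1{2\eps}}\dif\eps-1\ \xrightarrow{\theta\to0}\ \frac14\sqrt{\frac{\pi N}{\ln2}}-1.
\end{align*}
Thus neither measures nor codes admit a leading constant below $\frac12\sqrt{\pi/\ln2}>1.06$.

It remains to assemble the pieces. In the terminology of \cite{CR}, an \textit{admissible sequence} at resolutions $r^{-k}$ consists of idempotent maps $\pi_k:T\to T$ with $\pi_k\circ\pi_{k+1}=\pi_k$ and $d(t,\pi_k(t))\le r^{-k}$, together with uniquely decodable codes $f_k$ on $\pi_k(T)$ whose lengths $\ell_k(t):=|f_k(\pi_k(t))|$ are nondecreasing in $k$.

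\begin{theorem}\label{thm:final}
Let $(X_{t_n})_{n\ge1}$ be a centered Gaussian process of diameter at most one, and put $G_n:=G(T_n)$. The sequential code of Theorem~\ref{thm:universal} satisfies, for all $n$,
\begin{align*}
\max_{t\in T_n}J_{\cC_n}(t)\le\sqrt{2/\ln2}\;G_n+L\sqrt{\log(2+G_n)}.
\end{align*}
For every $r\ge2$, it also yields maps $\pi_k$ and codes $f_k$ that are admissible on each $T_n$, with $\pi_k(t_n)$ and $f_k(\pi_k(t_n))$ fixed for all $k$ when $t_n$ arrives, such that
\begin{align*}
\sigma(t_n)\le8r\,J_{\cC_n}(t_n)\lesssim r\,(1+G_n).
\end{align*}
\end{theorem}
\begin{proof}
The first bound combines Theorems~\ref{thm:universal} and~\ref{thm:gauss}. For the second, when $t_n$ arrives, choose for each $j\ge1$ a shortest word $\omega_j(t_n)\in\cC_n$ with label in $B(t_n,r^{-j}/2)$. Such words exist because $J_{\cC_n}(t_n)<\infty$. Let $\pi_k(t_n)$ be the earliest point with the same words $\omega_1,\dots,\omega_k$, and let $f_k(\pi_k(t_n))$ be their concatenation. Concatenations of exactly $k$ words of a prefix code are prefix-free, and points sharing $\omega_k$ are within $r^{-k}$ of each other. The other admissibility conditions are immediate. Finally,
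\begin{align*}
\sigma(t_n)&\le\sum_{k\ge1}r^{-k+1}\sum_{j\le k}\sqrt{|\omega_j(t_n)|}\\
&\le2r\sum_{j\ge1}r^{-j}\sqrt{|\omega_j(t_n)|}\le8r\,J_{\cC_n}(t_n),
\end{align*}
because $\ell_{\cC_n}(t_n,\eps)\ge|\omega_j(t_n)|$ on the interval $(r^{-j-1}/2,r^{-j}/2]$, whose length is at least $r^{-j}/4$.
\end{proof}

If $T$ is finite with diameter one, then $G(T)\ge(2\pi)^{-1/2}$, and listing $T$ in any order recovers \eqref{eq:CR}.

\end{document}
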